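# A Short Proof of the Scaled-Extension Decomposition of Correlation Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Ling, Fang and Sandholm (2019) proved that the polytope of correlation plans of a two-player perfect-recall game without chance moves is a chain of scaled extensions. This gives a regret minimizer whose rounds take linear time. Their proof, like its later generalization, builds the chain by a recursive procedure and verifies that procedure by induction. We give a short proof that writes the chain down directly. The rule that generates an entry of the correlation plan is read off from which information sets precede which, and one sort puts the rules in a valid order. With a different choice of precedence relation, the same argument covers triangle-free games.

## 1 Introduction

In two-player games without chance moves, extensive-form correlated equilibria can be computed by optimizing over a polytope $\Xi$ of *correlation plans* (von Stengel and Forges, 2008). Farina et al. (2019) showed that the points of $\Xi$ can be generated by two kinds of steps: splitting a known entry into nonnegative parts, and adding up known entries. In their terminology, $\Xi$ is a chain of *scaled extensions*. This theorem underlies their regret minimizer, as well as later work on first-order methods (Farina et al., 2021) and subgame resolving (Ling and Fang, 2022).

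The original proof uses a recursive procedure. At each pair of sequences it visits, the procedure selects a "critical" player, recurses on that player's moves, and then fills in the entries that the recursive calls left open. Correctness is proved through an inductive contract with three preconditions and four postconditions. Farina and Sandholm (2020) extend the theorem to *triangle-free* games by keeping the recursion and refining its branching rule. The correlation DAG of Zhang et al. (2022) also leads to scaled extensions, but it describes correlation plans as a projection of a larger polytope, whose size can be exponential.

In this paper we prove the theorem of Farina et al. (2019) with no recursive procedure, no critical players, and no invariants about partially filled plans. We group the entries into blocks according to which of two information sets comes first in play. Each block has one explicit rule. Two short lemmas show that sorting by sequence lengths makes the rules executable, and that the rules define exactly $\Xi$.

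Several ingredients come from earlier work. The two kinds of steps, the idea of omitting redundant constraints, and the exchange of sums that recovers them are due to Farina et al. (2019). Precedence between information sets was analyzed by von Stengel and Forges (2008), and facts like those in Proposition 2 go back to them; see also Proposition 2 of Farina et al. (2019). Our contribution is the explicit assignment of rules and the explicit order. The decomposition is proved from the definitions alone. For the regret minimizer, the only outside result we use is the guarantee of regret matching on a simplex.

## 2 Preliminaries

We consider a finite two-player extensive-form game. The actions at an information set $I$ form the set $A_I$, and a *move* is a pair $(I,a)$ with $a\in A_I$. A *sequence* lists the moves of one player along a path from the root, and $|\tau|$ is the length of the sequence $\tau$. Each player has their own empty sequence, written $\varnothing$ for both.

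We assume *perfect recall*: the owner of $I$ has the same sequence $\sigma(I)$ at all nodes of $I$. Consequently, no path meets an information set twice. We write $Ia$ for $\sigma(I)$ followed by the move $(I,a)$. If $\sigma(I)=I'a'$, then $I'$ is the *parent* of $I$, and every node of $I$ lies below a node of $I'$.

Throughout, $I$ and $J$ belong to different players, and either one may belong to Player 1. A *pair* consists of one sequence of each player. Pairs are unordered, so no statement needs a symmetric counterpart.

### 2.1 The Polytope of Correlation Plans

Information sets $I$ and $J$ are *connected*, written $I\rightleftharpoons J$, if some path from the root meets both. For a sequence $\tau$ of the player who does not own $J$, write $\tau\bowtie J$ if $\tau=\varnothing$, or if $\tau=Ia$ with $I\rightleftharpoons J$. The *relevant* pairs are $(\varnothing,\varnothing)$ and the pairs $(\tau,Jb)$ with $\tau\bowtie J$ and $b\in A_J$.

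A path that meets $J$ also meets its parent, if it has one. Hence $I\rightleftharpoons J$ implies $\sigma(J)\bowtie I$, and all pairs in the following definition are relevant.

**Definition 1** (von Stengel and Forges, 2008). The polytope $\Xi$ consists of the nonnegative vectors $\xi$, indexed by the relevant pairs, that satisfy $\xi[\varnothing,\varnothing]=1$ and, whenever $\tau\bowtie J$, the constraint

$$
C(\tau,J):\qquad \sum_{b\in A_J}\xi[\tau,Jb]=\xi[\tau,\sigma(J)].
$$

### 2.2 Regret Minimization

In round $t$, a regret minimizer for a compact convex set $\mathcal Z$ outputs $x^t\in\mathcal Z$ and then receives a loss vector $\ell^t$ from a fixed bounded set. Its regret after $T$ rounds is $R^T=\max_{z\in\mathcal Z}\sum_{t\le T}\langle \ell^t,x^t-z\rangle$. It is *Hannan consistent* if $R^T\le o(T)$. On the probability simplex $\Delta^s\subseteq\mathbb R^s$, regret matching (Hart and Mas-Colell, 2000) has regret $O(\sqrt T)$ and uses $O(s)$ operations per round.

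## 3 Chains of Scaled Extensions

**Definition 2** (Farina et al., 2019). For nonempty compact convex sets $\mathcal X,\mathcal Y$ and an affine function $h$ that is nonnegative on $\mathcal X$, the *scaled extension* is

$$
\mathcal X\overset{h}{\triangleleft}\mathcal Y=\{(x,y):x\in\mathcal X,\ y\in h(x)\mathcal Y\}.
$$

Associating to the left, a chain $\{1\}\overset{h_1}{\triangleleft}\mathcal X_1\cdots\overset{h_n}{\triangleleft}\mathcal X_n$ is therefore the set of solutions $(x_0,\dots,x_n)$ of the triangular system

$$
x_0=1,\qquad x_k\in h_k(x_0,\dots,x_{k-1})\,\mathcal X_k\quad(k=1,\dots,n). \tag{1}
$$

We only need linear functions $h_k$ and simplexes $\mathcal X_k$, including $\Delta^1=\{1\}$. The next fact is due to Farina et al. (2019). It plays no role in the decomposition, and Appendix A proves it for completeness.

**Proposition 1.** *Let $\mathcal Z\subseteq\mathbb R^N$ be a chain of simplexes whose linear functions $h_k$ have $M$ nonzero coefficients in total. Then $\mathcal Z$ has a regret minimizer with regret $O(\sqrt T)$ that uses $O(N+M)$ operations per round.*

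## 4 An Explicit Decomposition of the Polytope of Correlation Plans

In this section the game has no chance moves. Our task is to rewrite Definition 1 in the form (1).

### 4.1 Example

Player 1 chooses $l$ or $r$, and after $l$ also chooses $p$ or $q$. Player 2, having seen nothing, then chooses $c$ or $d$. After the play $r,c$ only, Player 2 makes a further choice between $e$ and $f$. Naming sequences by their last actions, we can fill in $\xi$ in six stages.

| | $\varnothing$ | $c,\ d$ | $e,\ f$ |
|---|---|---|---|
| $\varnothing$ | fixed | 5: sum | 6: sum |
| $l$ | 1: split | 4: sum | 5: split |
| $r$ | 1: split | 4: split | 5: split |
| $p,\ q$ | 2: split | 3: split | not relevant |

For instance, stage 3 splits $\xi[p,\varnothing]$ into $\xi[p,c]$ and $\xi[p,d]$. Stage 4 sets $\xi[l,c]=\xi[p,c]+\xi[q,c]$, and stage 5 splits this value into $\xi[l,e]$ and $\xi[l,f]$.

The first column is filled in order of increasing length. The other entries are filled in order of increasing *difference* of lengths: the length of the later mover's sequence minus that of the earlier mover's. We will see that two such phases suffice in every game.

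### 4.2 Precedence in Games without Chance Moves

We say that $I$ *precedes* $J$, written $I\to J$, if some node of $I$ lies above some node of $J$. Thus $I\rightleftharpoons J$ if and only if $I\to J$ or $J\to I$. For a sequence $\tau$ of the player who does not own $J$, write $\tau\to J$ if $\tau=\varnothing$, or if $\tau=Ia$ with $I\to J$.

**Proposition 2.** *Suppose that $I\to J$. Then:*

- *(a) no $I'$ with $\sigma(I')=\sigma(I)$ satisfies $J\to I'$, and in particular $J\not\to I$;*
- *(b) no $I'\ne I$ with $\sigma(I')=\sigma(I)$ satisfies $I'\to J$;*
- *(c) $\sigma(I)\to J$.*

*Proof.* Let $u\in I$ lie above a node of $J$. Walk down from the root, following the moves listed in $\sigma(I)$ and $\sigma(J)$ until none applies. These lists contain at most one move per information set, so the walk is determined by the pair $(\sigma(I),\sigma(J))$. As there are no chance moves, they contain every move on the path to $u$. They contain no move at $I$, so the walk ends in $I$.

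Now let $\sigma(I')=\sigma(I)$. By the same argument, this walk ends in $J$ if $J\to I'$, and in $I'$ if $I'\to J$. This proves (a) and (b). For (c), the parent of $I$, if there is one, has a node above $u$. ∎

Precedence can still have longer cycles. We do not assume that the information sets can be ordered in time.

### 4.3 The Rules and Their Order

For each $\tau\to J$, define the *block*

$$
B(\tau,J)=\{(\tau,Jb):b\in A_J\}.
$$

The blocks partition the relevant pairs other than $(\varnothing,\varnothing)$. Indeed, $(\varnothing,Jb)$ lies only in $B(\varnothing,J)$. A relevant pair $(Ia,Jb)$ lies in $B(Ia,J)$ if $I\to J$ and in $B(Jb,I)$ if $J\to I$, and exactly one of these holds by Proposition 2(a).

Each block $B(\tau,J)$ receives one rule.

- **Sum.** If some $I\to J$ has $\sigma(I)=\tau$, then $I$ is unique by Proposition 2(b), and the rule is
$$
\xi[\tau,Jb]=\sum_{a\in A_I}\xi[Ia,Jb]\qquad\text{for all } b\in A_J.
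$$
- **Split.** Otherwise, the rule is
$$
\big(\xi[\tau,Jb]\big)_{b\in A_J}\in\xi[\tau,\sigma(J)]\cdot\Delta^{|A_J|}.
$$

A rule *reads* the entries on its right-hand side.

Call $B(\tau,J)$ *early* if $J\to I$ for some $I$ with $\sigma(I)=\tau$. Order the blocks as follows, breaking ties arbitrarily:

1. first the early blocks, by increasing *length* $|\sigma(J)|+|\tau|$;
2. then all other blocks, by increasing *difference* $|\sigma(J)|-|\tau|$.

**Lemma 1.** *Every rule reads only $\xi[\varnothing,\varnothing]$ or entries of previous blocks.*

*Proof.* A sum block $B(\sigma(I),J)$ is not early, by Proposition 2(a). It reads the blocks $B(Ia,J)$. These have smaller difference, so they come before it whether or not they are early.

A split block $B(\tau,J)$ reads the pair $(\tau,\sigma(J))$. Unless this pair is $(\varnothing,\varnothing)$, it lies in a block of one of two forms.

- The block is $B(\tau,J')$, where $J'$ is the parent of $J$. It has smaller length and smaller difference than $B(\tau,J)$. By Proposition 2(c), it is early whenever $B(\tau,J)$ is.
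- The block is $B(\sigma(J),I)$, where $\tau=Ia$. It has smaller length than $B(\tau,J)$. It is early, because $\tau\to J$ means that $I\to J$.

In both cases it comes before $B(\tau,J)$. ∎

**Lemma 2.** *A vector $\xi$ with $\xi[\varnothing,\varnothing]=1$ belongs to $\Xi$ if and only if it obeys all the rules.*

*Proof.* A sum rule consists of the constraints $C(Jb,I)$, and a split rule follows from $C(\tau,J)$ and nonnegativity. So every point of $\Xi$ obeys the rules.

Conversely, let $\xi$ obey the rules. Each rule produces nonnegative entries from nonnegative ones, so $\xi\ge0$ by Lemma 1. Call a constraint *omitted* if it has the form $C(\sigma(I),J)$ with $I\to J$. Every other constraint $C(\tau,J)$ is enforced by a rule:

- If $\tau\to J$, then $B(\tau,J)$ is a split block, and its rule implies $C(\tau,J)$.
- Otherwise $\tau=Ia$ with $J\to I$. Then $C(\tau,J)$ is one of the equations of the sum block $B(\sigma(J),I)$, which exists by Proposition 2(c).

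Suppose that some omitted constraint $C(\sigma(I),J)$, with $I\to J$, fails. Choose it with $|\sigma(I)|$ maximal, so that all the constraints $C(Ia,J)$ hold. The constraint $C(\sigma(J),I)$ also holds: if it were omitted, we would have $J'\to I\to J$ with $\sigma(J')=\sigma(J)$, contrary to Proposition 2(a). The sum rule and these two facts give

$$
\sum_{b\in A_J}\xi[\sigma(I),Jb]
=\sum_{a\in A_I}\sum_{b\in A_J}\xi[Ia,Jb]
=\sum_{a\in A_I}\xi[Ia,\sigma(J)]
=\xi[\sigma(I),\sigma(J)].
$$

So $C(\sigma(I),J)$ holds, a contradiction. ∎

The two lemmas yield Theorems 1 and 2 of Farina et al. (2019).

**Theorem 1.** *For every two-player perfect-recall game without chance moves, the coordinates of $\Xi$ can be ordered so that*

$$
\Xi=\{1\}\overset{h_1}{\triangleleft}\mathcal X_1\overset{h_2}{\triangleleft}\mathcal X_2\cdots\overset{h_n}{\triangleleft}\mathcal X_n,
$$

*where each $\mathcal X_k$ is a simplex or the singleton $\{1\}$ and each $h_k$ is linear. The chain can be computed exactly in polynomial time.*

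*Proof.* Start from $\xi[\varnothing,\varnothing]=1$ and take the blocks in order. A split rule is one extension by $\Delta^{|A_J|}$, and a sum rule is $|A_J|$ extensions by $\{1\}$. By Lemma 1, each $h_k$ is a sum of one or more previous coordinates, so it is linear and nonnegative on the chain built so far. The rules thus form a system (1), and by Lemma 2 its solution set is $\Xi$.

To compute the chain, find the relation $\to$ by scanning the ancestors of each node. Then list the at most quadratically many blocks with their rules, and sort them. ∎

**Theorem 2.** *For every such game, $\Xi$ has a Hannan consistent regret minimizer whose time per round is linear in the number $N$ of relevant pairs.*

*Proof.* Each split rule reads one entry. An entry $\xi[Ia,Jb]$ with $I\to J$ is a term of just one sum, the one for $\xi[\sigma(I),Jb]$. So the functions $h_k$ have at most $2N$ nonzero coefficients in total, and Proposition 1 applies. ∎

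## 5 Conclusions

The decomposition of $\Xi$ can be read off from the precedence relation. A block is a sum if its sequence can be extended at an information set that precedes the block's own, and it is a split otherwise. Sorting by lengths and differences of lengths gives a valid order. The absence of chance moves enters only through Proposition 2, so the proof applies to any orientation of the connected information sets with those three properties. Appendix B gives such an orientation for every triangle-free game.

## A Proof of Proposition 1

The construction is that of Farina et al. (2019), which extends counterfactual regret minimization (Zinkevich et al., 2007).

Run regret matching on each simplex $\mathcal X_k$. In a given round, let $y_k\in\mathcal X_k$ be the local recommendations. Output the point $x\in\mathcal Z$ defined by $x_0=1$ and $x_k=h_k(x)y_k$.

On receiving $\ell$, set $L_n(z)=\langle\ell,z\rangle$. For $k=n,\dots,1$, do the following:

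1. Give the $k$-th local minimizer the loss $g_k$, defined as the coefficient vector of $z_k$ in the linear form $L_k$.
2. Obtain $L_{k-1}$ from $L_k$ by substituting $h_k(z)y_k$ for $z_k$.

A substitution costs one inner product $\langle g_k,y_k\rangle$ and one update per nonzero coefficient of $h_k$. A round therefore takes $O(N+M)$ operations.

Fix $z\in\mathcal Z$ and write $z_k=h_k(z)\hat y_k$ with $\hat y_k\in\mathcal X_k$. By construction,

$$
L_0(z)=\langle\ell,x\rangle
\qquad\text{and}\qquad
L_{k-1}(z)-L_k(z)=h_k(z)\langle g_k,y_k-\hat y_k\rangle .
$$

Summing over $k$ and over the rounds, and using $h_k(z)\ge0$, we obtain

$$
\sum_{t\le T}\langle\ell^t,x^t-z\rangle\le\sum_{k=1}^n h_k(z)\,R_k^T,
$$

where $R_k^T$ is the regret of the $k$-th local minimizer. Each $g_k$ is a fixed polynomial in the bounded vectors $\ell,y_1,\dots,y_n$, so the local losses are bounded and $R_k^T\le O(\sqrt T)$. Each $h_k$ is bounded on the compact set $\mathcal Z$, and the claim follows. ∎

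## B Triangle-Free Games

We now allow chance moves, keep perfect recall, and continue to define $\Xi$ by Definition 1. Distinct information sets $I,I'$ are *siblings* if $\sigma(I)=\sigma(I')$. A game is *triangle-free* (Farina and Sandholm, 2020) if there are no connected $I,J$ such that $I$ is connected to a sibling of $J$ and $J$ is connected to a sibling of $I$.

The following extension is due to Farina and Sandholm (2020). They also show that the chain can be constructed in linear time, a refinement we do not reprove.

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold for triangle-free games.*

*Proof.* It suffices to give each connected pair of information sets exactly one direction $\to$, in polynomial time, so that Proposition 2 holds. Section 4.3 then applies unchanged.

The *lineage* of $I$ consists of $I$, its parent, the parent of its parent, and so on. Let $I\rightleftharpoons J$, where $I$ now belongs to Player 1. Set $J\to I$ if $J$ is connected to a sibling of some $K$ in the lineage of $I$. Otherwise set $I\to J$.

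A parent is connected to everything its child is connected to. So $J\to I$ passes to the parent of $J$. Likewise, $I\to J$ passes to the parent of $I$, whose lineage is contained in that of $I$. This proves (c).

Since each pair has only one direction, (a) and (b) follow once we show that no sibling of an arrow's tail is connected to its head. For an arrow $I\to J$ this holds by definition. For an arrow $J\to I$, take $K$ as above, so that $J$ is connected both to $K$ and to a sibling of $K$. A sibling of $J$ connected to $I$ would also be connected to $K$. The sets $K,J$ would then violate triangle-freeness. ∎
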